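# THE MEMORY NEEDED FOR SOURCE IDENTIFICATION WITH KNOWN STATISTICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much memory the analyst needs in the source identification game. The sources are memoryless, with known distributions $P$ (of full support) and $Q$ on a finite alphabet. The analyst reads $n$ symbols once with a deterministic, time-varying finite-state machine, and an adversary who knows the machine may change a fraction $D$ of the symbols. Let the false positive level $\alpha$ be bounded away from 1, with $\ln(1/\alpha)=o(n)$. If the number of states, averaged over time, is $\kappa\ln(n/\alpha)$, the security margin is exactly

$$\min_Z\{V(Q,Z)+\kappa\,\mathcal D_2(Z\|P)\},$$

where $V$ is the total variation distance and $\mathcal D_2$ is the largest divergence that survives a one-bit quantizer. For Bernoulli sources the same formula holds when the peak number of states is constrained. If a positive false positive exponent is required, $o(n)$ states lose against every $D>0$, while any superlinear number of states attains the known equilibrium payoff.

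## 1. INTRODUCTION

In the source identification game of Barni [1], a Forensics Analyst (FA) tests whether a sequence comes from a source $X\sim P$, and an Adversary (AD) modifies the output of a source $Y\sim Q$ so that it passes the test. The game is solved in [1, 2] for an FA with limited resources, meaning an FA that sees only the type of the sequence. The largest distortion that the FA can withstand as the false positive exponent tends to zero is called the security margin [3]. For Hamming distortion it equals $V(P,Q)$.

The type is a costly statistic, since it takes on the order of $n^{|\mathcal X|-1}$ values. Without an adversary, a time-varying machine with four states already drives both error probabilities to zero [4]. We ask how limited the resources of the FA can really be, for memoryless sources, Hamming distortion and deterministic one-pass tests.

Our main result is a lower bound on memory with the exact constant (Theorems 1 and 2). Suppose that $0<D<V(P,Q)$, that $P$ has full support, and that $\alpha$ is bounded away from 1 with $\ln(1/\alpha)=o(n)$. Then the time-averaged number of states that is necessary and sufficient to resist the attack is

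$$(\kappa^*(D)+o(1))\ln\frac n\alpha,\qquad \kappa^*(D)=\sup_{Z\ne P}\frac{D-V(Q,Z)}{\mathcal D_2(Z\|P)}. \tag{1}$$

In particular, an arbitrarily small distortion raises the number of states from a constant to order $\ln n$, even when $\alpha$ is fixed. Theorem 3 gives cases, including all Bernoulli sources with parameters in $(0,1)$, in which (1) is also the peak number of states. Theorem 4 treats the exponentially small $\alpha$ of [1].

Testing with finite memory goes back to [4, 5] and is surveyed in [6]. Managoli and Prabhakaran [7] study finite-state tests against an adversary that picks the law of each sample from a prescribed set. Our AD instead sees the whole sequence and has a global budget. The closest work in technique is Wang's proof [8], building on [9], that worst-case approximate counting of $n$ bits needs $\Omega(n)$ states. From it we take the idea of a potential summed over integer levels, only a few of which can move adversely at each step. As noted in [8], that argument does not cover machines that may err, which are our subject. Our tests are built from Page's cumulative sum counter [10]. We know of no published lower bound on the memory of the FA in this game.

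## 2. NOTATION AND DEFINITIONS

The sources are memoryless on a finite alphabet $\mathcal X$, with distributions $P\neq Q$, and $P(a)>0$ for all $a$. We put $M=\ln(1/\min_aP(a))$. The Hamming distance is $d_H$, and $V(Q,Z)=\max_A[Q(A)-Z(A)]$.

The Kullback-Leibler divergence, in nats, is $\mathcal D$. For numbers, $\mathcal D(z\|p)$ is the divergence between the corresponding Bernoulli laws. For $0<p<1$,

$$\mathcal D(z\|p)=\sup_\theta\,[\theta z-\ln(1-p+pe^\theta)], \tag{2}$$

and the supremum may be restricted to $\theta>0$ when $z>p$. The *one-bit divergence*, familiar from quantizer design [11], is

$$\mathcal D_2(Z\|P)=\max_{A\subseteq\mathcal X}\mathcal D(Z(A)\|P(A)). \tag{3}$$

Passing to the complement shows that the maximum is attained by a set with $Z(A)\ge P(A)$. By Pinsker's inequality and data processing,

$$2V(Z,P)^2\le\mathcal D_2(Z\|P)\le\mathcal D(Z\|P)\le M.$$

We use two standard bounds.

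- *Azuma-Hoeffding* [12]. If martingale differences lie, given the past, in intervals of fixed lengths $c_t$, their sum is at least $x>0$ with probability at most $\exp(-2x^2/\sum_tc_t^2)$.
- *Ville.* A nonnegative martingale of mean one ever reaches $e^x$ with probability at most $e^{-x}$.

### 2.1. Finite-state tests

A test of length $n$ consists of state sets $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_n$, update maps $\mathcal S_{t-1}\times\mathcal X\to\mathcal S_t$, and a set of accepting states in $\mathcal S_n$. The maps are arbitrary and may depend on $t$ and $n$. The set of accepted sequences is $\Lambda_0$, and $P_{fp}=\Pr\{X^n\notin\Lambda_0\}$. With $w_t=|\mathcal S_t|$, we measure memory by

$$\bar w=\frac1n\sum_{t=1}^nw_t\qquad\text{or}\qquad w_{\max}=\max_tw_t .$$

In the language of read-once branching programs, $n\bar w$ is the size and $w_{\max}$ is the width. A lower bound on $\bar w$ is also a lower bound on $w_{\max}$.

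## 3. SOURCE IDENTIFICATION WITH LIMITED MEMORY

We keep the game of [1] and replace the restriction to types by a bound on memory.

**Definition 1.** *The limited memory game is a zero-sum game in which the FA moves first.*

- *The FA chooses a test with $P_{fp}\le\alpha$ and $\bar w\le w$.*
- *The AD chooses a map $f$ with $d_H(y^n,f(y^n))\le nD$ for all $y^n$.*
- *The payoff of the FA is $-P_{fn}$, where $P_{fn}=\Pr\{f(Y^n)\in\Lambda_0\}$.*

The best response of the AD moves $y^n$ to a nearest point of $\Lambda_0$ whenever the budget allows it. Such a point is found by a shortest path computation on the states. From now on, therefore,

$$P_{fn}=\Pr\{d_H(Y^n,\Lambda_0)\le nD\}. \tag{4}$$

Lower bounds on (4) also apply to every pure Nash equilibrium of the simultaneous game, since the AD plays a best response there.

We fix $\alpha_0<1$, let $\alpha\in(0,\alpha_0]$ depend on $n$, and write

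$$L=\ln(n/\alpha)\ge\ln n .$$

**Definition 2.** *For $\kappa\ge0$, let*

$$S(\kappa)=\min_Z\{V(Q,Z)+\kappa\,\mathcal D_2(Z\|P)\}, \tag{5}$$

*where $Z$ ranges over the distributions on $\mathcal X$.*

The two terms correspond to two stages of the attack. The AD first turns $Y$ into a memoryless source with distribution $Z$. It then spends a further distortion $\kappa\mathcal D_2(Z\|P)$ to exploit what the FA is forced to forget.

### 3.1. Strategy of the AD against an FA with limited memory

Fix a test with $P_{fp}\le\alpha$. For a prefix $z^t$, let $\rho(z^t)$ be the probability of rejection when the remaining symbols are drawn from $P$. It depends only on the state reached, so it takes at most $w_t$ values on $\mathcal X^t$. Moreover,

$$\rho(\emptyset)\le\alpha,\qquad \sum_aP(a)\rho(z^{t-1}a)=\rho(z^{t-1}).$$

Let $F\subsetneq\{1,\dots,n\}$, and let $d_F$ count the disagreements outside $F$. The set $F$ will hold the few times at which the test has unusually many states. For each integer $j\ge0$, which we call a *level*, define

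$$R_j(y^t)=\min\{\rho(z^t):d_F(y^t,z^t)\le j\}. \tag{6}$$

This quantity is nonincreasing in $j$.

**Lemma 1.** *Fix $y^{t-1}$, and let $k_j$ be the number of distinct values of $a\mapsto R_j(y^{t-1}a)$. Then:*

1. $\sum_aP(a)R_j(y^{t-1}a)\le R_j(y^{t-1})$;
2. $R_{j+1}(y^{t-1}a)\le R_j(y^{t-1}a')$ *for all $a,a'$;*
3. $\sum_j(k_j-1)\le w_t-1$*, and every $k_j$ equals 1 if $t\in F$.*

*Proof.* If $z^{t-1}$ attains $R_j(y^{t-1})$, then $R_j(y^{t-1}a)\le\rho(z^{t-1}a)$. Averaging over $a$ gives point 1. Point 2 holds because $d_F(y^{t-1}a,y^{t-1}a')\le1$.

For point 3, consider the $k_j-1$ values of level $j$ other than its smallest. By point 2 they are strictly larger than all the values of the levels $j'>j$. These values are therefore distinct across levels. They all belong to $\rho(\mathcal X^t)$, and none is its least element. This gives the bound. If $t\in F$, then (6) does not depend on $y_t$. □

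The next lemma converts a count of values into a divergence.

**Lemma 2.** *If $u:\mathcal X\to(0,\infty)$ takes $k$ distinct values, then for every $Z$,*

$$\mathbb E_Z\ln u-\ln\mathbb E_Pu\le(k-1)\,\mathcal D_2(Z\|P).$$

*Proof.* Rescale $u$ so that its minimum is 1. Then $u=\prod_{i=1}^{k-1}e^{\theta_i1_{A_i}}$, where $\theta_i>0$ and the $A_i$ are upper level sets of $u$. Each factor is a positive nondecreasing function of $u$. Chebyshev's association inequality thus gives $\mathbb E_Pu\ge\prod_i\mathbb E_Pe^{\theta_i1_{A_i}}$. The left side of the claim is then at most

$$\sum_{i=1}^{k-1}\big[\theta_iZ(A_i)-\ln(1-P(A_i)+P(A_i)e^{\theta_i})\big],$$

and each term is at most $\mathcal D_2(Z\|P)$ by (2). □

If the attack fails, every level within the budget ends at the value 1. Each level starts below $\alpha$, so it must grow by a factor $1/\alpha$. To obtain the factor $n/\alpha$, we measure each level from the lowest value ever taken by the next one. There are order $n$ such minima in $[0,\alpha]$, so most consecutive minima are only about $\alpha/n$ apart. The minima depend on the whole sequence, and we handle this by quantizing them and taking a union bound.

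**Lemma 3.** *Let $Z^n$ be i.i.d. with distribution $Z$, and let $\zeta$ be the least positive mass of $Z$. Let $r>K\ge1$ be integers such that*

$$x=(r-K)\ln\frac{K(1-\alpha)}{\alpha}-\mathcal D_2(Z\|P)\sum_{t\notin F}w_t>0 .$$

*Then*

$$\Pr\{d_F(Z^n,\Lambda_0)\ge r\}\le\binom{r+K+1}{K}\exp\left(-\frac{2\zeta^2x^2}{M^2\sum_{t\notin F}w_t^2}\right). \tag{7}$$

*Proof.* Write $\mathcal D_2$ for $\mathcal D_2(Z\|P)$, and put $\eta=\alpha/K$. For a sequence $y^n$ and $j=0,\dots,r$, define

$$m_j=\min_{0\le t\le n}R_j(y^t)\in[0,\alpha],\qquad \ell_j=\lceil m_j/\eta\rceil .$$

The labels $\ell_0\ge\dots\ge\ell_r$ lie in $\{0,\dots,K\}$, so there are at most $\binom{r+K+1}{K}$ label vectors. Fix one of them, $\ell$. Let $E_\ell$ be the event that the labels equal $\ell$ and $d_F(y^n,\Lambda_0)\ge r$. It suffices to bound $\Pr(E_\ell)$ by the exponential in (7).

*A process adapted to the sequence.* Let $J=\{j<r:\ell_j=\ell_{j+1}\}$, so that $|J|\ge r-K$. For $j\in J$ put $b_j=(\ell_j-1)\eta<\alpha$. These objects depend only on the fixed vector $\ell$.

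For an arbitrary $y^n$, call $j\in J$ *active at step $t$* if:

- (a) $R_j(y^s)\le b_j+\eta$ for some $0\le s\le t-1$;
- (b) $R_j(y^{t-1}a)>b_j$ for all $a\in\mathcal X$.

Both conditions depend only on $y^{t-1}$. For an active $j$, the function $u_j(a)=R_j(y^{t-1}a)-b_j$ is positive, and $\mathbb E_Pu_j\le R_j(y^{t-1})-b_j$ by Lemma 1. Define

$$\xi_t=\sum_{j\text{ active}}\ln\frac{R_j(y^t)-b_j}{R_j(y^{t-1})-b_j}\ \le\sum_{j\text{ active}}\ln\frac{u_j(y_t)}{\mathbb E_Pu_j}.$$

A term on the right is zero if $k_j=1$, and is at most $M$ in any case. Lemmas 1 and 2 show that $\xi_t\le0$ for $t\in F$, and that for $t\notin F$,

$$\xi_t\le w_tM,\qquad \mathbb E_Z[\xi_t\mid y^{t-1}]\le w_t\mathcal D_2. \tag{8}$$

*The process is large on $E_\ell$.* Let $y^n\in E_\ell$ and $j\in J$. Condition (b) holds at every step, because point 2 of Lemma 1 gives

$$R_j(y^{t-1}a)\ge R_{j+1}(y^t)\ge m_{j+1}>b_j .$$

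Since $m_j\le b_j+\eta$, there is a first time $\tau$ with $R_j(y^\tau)\le b_j+\eta$. Level $j$ is then active exactly at the steps $\tau+1,\dots,n$. Also $R_j(y^n)=1$, because $j<r$. The contributions of level $j$ telescope to

$$\ln\frac{1-b_j}{R_j(y^\tau)-b_j}\ge\ln\frac{1-\alpha}{\eta}.$$

The last logarithm is positive because $x>0$. Summing over $J$, we find that on $E_\ell$,

$$\sum_{t\notin F}(\xi_t-w_t\mathcal D_2)\ge x. \tag{9}$$

*The probability of (9).* For $t\notin F$, (8) shows that $w_tM-\xi_t$ is nonnegative, with conditional mean at least $w_t(M-\mathcal D_2)\ge0$. Multiply it by a factor in $[0,1]$, depending only on $y^{t-1}$, to obtain a variable $U_t$ with conditional mean exactly $w_t(M-\mathcal D_2)$.

Every possible value of $y_t$ has probability at least $\zeta$, so $0\le U_t\le w_tM/\zeta$ almost surely. Furthermore,

$$\xi_t-w_t\mathcal D_2\le\mathbb E_Z[U_t\mid y^{t-1}]-U_t .$$

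The Azuma-Hoeffding inequality now bounds the probability of (9) by the exponential in (7). □

We can now state the lower bound on memory.

**Theorem 1.** *Let $\kappa>0$ and $D>S(\kappa)$. There are $c>0$ and $n_0$, depending only on $P,Q,\kappa,D,\alpha_0$, with the following property. For all $n\ge n_0$ and $0<\alpha\le\alpha_0$, every test with $P_{fp}\le\alpha$ and $\bar w\le\kappa L$ has $P_{fn}\ge1-e^{-cn}$.*

*Proof.* Let $Z$ attain the minimum in (5), and choose $\epsilon\in(0,1)$ with $S(\kappa)+3\epsilon\le D$. Put $F=\{t:w_t>\kappa L/\epsilon\}$. Then

$$|F|\le\epsilon n,\qquad\sum_{t\notin F}w_t\le n\kappa L,\qquad\sum_{t\notin F}w_t^2\le n\kappa^2L^2/\epsilon .$$

Apply Lemma 3 with $K=\lceil n/\ln n\rceil$ and $r=\lceil n(\kappa\mathcal D_2(Z\|P)+\epsilon)\rceil$. Uniformly in $\alpha$,

$$\ln\frac{K(1-\alpha)}\alpha\ge L-\ln\ln n+\ln(1-\alpha_0)=(1-o(1))L .$$

Hence $x\ge\epsilon nL/2$ for large $n$. The binomial coefficient in (7) is $e^{o(n)}$, because $K=o(n)$ and $r=O(n)$. Therefore

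$$\Pr\{d_F(Z^n,\Lambda_0)\ge r\}\le\exp\left(o(n)-\frac{\epsilon^3\zeta^2}{2M^2\kappa^2}\,n\right).$$

Couple $Y^n$ and $Z^n$ independently across positions, with $\Pr\{Y_t\ne Z_t\}=V(Q,Z)$. Then $d_H(Y^n,Z^n)\le n(V(Q,Z)+\epsilon)$, except with probability at most $e^{-2\epsilon^2n}$. Outside the two exceptional events,

$$d_H(Y^n,\Lambda_0)\le n(V(Q,Z)+\epsilon)+(r-1)+|F|\le n(S(\kappa)+3\epsilon)\le nD .$$

The claim follows from (4). □

### 3.2. The security margin

To show that Theorem 1 is tight, we rewrite $S$ in terms of the performance of counters. For $\kappa>0$ define

$$\gamma(p,\kappa)=\kappa\ln(1-p+pe^{1/\kappa})\in[0,1],\qquad h(A,\kappa)=Q(A)-\gamma(P(A),\kappa).$$

Let $H(\kappa)=\max_Ah(A,\kappa)$ and $H(0)=0$. Taking $A=\emptyset$ shows that $H\ge0$.

**Lemma 4.** *$S$ is the least concave majorant of $H$ on $[0,\infty)$. It is continuous and strictly increasing, and its range is $[0,V(P,Q))$.*

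*Proof.* Let $\hat H$ be the least concave majorant. By (2), for all $A$ and $Z$,

$$h(A,\kappa)\le Q(A)-Z(A)+\kappa\,\mathcal D(Z(A)\|P(A)).$$

Thus $H\le S$. As a minimum of affine functions, $S$ is concave, and so $\hat H\le S$.

For the reverse inequality, fix $\kappa>0$ and a supporting line $\kappa'\mapsto b+\mu\kappa'$ of $\hat H$ at $\kappa$. Since $H\ge0$, we have $b,\mu\ge0$. Define

$$v(A)=\inf_{\kappa'>0}\,[\gamma(P(A),\kappa')+\mu\kappa'].$$

Then $v\ge0$, $v(\emptyset)=0$, $v(\mathcal X)=1$ and $v(A)\ge Q(A)-b$. Also, $v(A)$ is a concave function of $P(A)$, so $v$ is submodular.

We construct a distribution dominated by $v$ by the usual polymatroid argument [13] (compare [14]). Call a nonnegative measure $\nu$ *feasible* if $\nu(A)\le v(A)$ for all $A$, and call $A$ *tight* if equality holds. By submodularity, a union of tight sets is tight.

Take a maximal feasible $\nu\le Q$, and let $G$ be its largest tight set. Maximality forces $\nu=Q$ outside $G$, so

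$$\nu(\mathcal X)=v(G)+Q(G^c)\ge1-b .$$

Next take a maximal feasible $Z\ge\nu$. Every letter lies in a set that is tight for $Z$. Hence $Z(\mathcal X)=1$, and $V(Q,Z)\le1-\nu(\mathcal X)\le b$.

With $\theta=1/\kappa'$, feasibility of $Z$ reads

$$\theta Z(A)-\ln(1-P(A)+P(A)e^\theta)\le\mu\qquad\text{for all }A\text{ and all }\theta>0 .$$

By (2) and the remark after (3), $\mathcal D_2(Z\|P)\le\mu$. Consequently $S(\kappa)\le b+\mu\kappa=\hat H(\kappa)$.

It remains to check the shape of $S$. Taking $Z=Q$ gives $0\le S(\kappa)\le\kappa M$, which together with concavity implies continuity. Pinsker's inequality gives $S(\kappa)\ge V(P,Q)-1/(8\kappa)$. For $Z=P+\epsilon(Q-P)$ we have $V(Q,Z)=(1-\epsilon)V(P,Q)$ and $\mathcal D_2(Z\|P)=O(\epsilon^2)$, so $S(\kappa)<V(P,Q)$. A concave nondecreasing function that never attains its supremum is strictly increasing. □

**Theorem 2.** *Let $\kappa>0$ and $0\le D<S(\kappa)$. There are $c,\lambda_0>0$ and $n_0$ such that, for all $n\ge n_0$ and $e^{-\lambda_0n}\le\alpha\le\alpha_0$, some test has $P_{fp}\le\alpha$, $\bar w\le\kappa L$ and $P_{fn}\le e^{-cn}$.*

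*Proof.* By Lemma 4 there are finitely many sets $A_i$ and numbers $\tau_i,\kappa_i>0$ such that

$$\sum_i\tau_i\le1,\qquad\sum_i\tau_i\kappa_i<\kappa,\qquad\sum_i\tau_ih(A_i,\kappa_i)>D .$$

Use consecutive segments of lengths $n_i=\lfloor\tau_in\rfloor$, and ignore any remaining symbols. Put $\gamma_i=\gamma(P(A_i),\kappa_i)$ and $B_i=\lceil\kappa_iL\rceil+1$. In segment $i$, with time counted from its start, run the counter

$$C_0=0,\qquad C_t=\max\{0,\ C_{t-1}+1_{A_i}(x_t)-\lceil\gamma_it\rceil+\lceil\gamma_i(t-1)\rceil\}. \tag{10}$$

If $C_t$ reaches $B_i$, enter an absorbing rejecting state. Accept if this never happens. Segment $i$ uses $B_i+1\le\kappa_iL+3$ states, and an ignored position uses two. Hence $\bar w\le\kappa L$ for large $n$.

Let $N(s,t]$ count the symbols of $A_i$ at the times $s+1,\dots,t$ of segment $i$. A rejection in this segment implies that, for some $s<t$,

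$$N(s,t]-\gamma_i(t-s)>B_i-1\ge\kappa_iL .$$

For fixed $s$, the process $\exp\{(N(s,t]-\gamma_i(t-s))/\kappa_i\}$ is a martingale of mean one under $P$. Ville's inequality and a union bound over at most $n$ starting points give $P_{fp}\le ne^{-L}=\alpha$.

An accepted sequence has at most $\gamma_in_i+B_i$ symbols of $A_i$ in segment $i$. One modification changes the sum of these counts by at most one. The attack can therefore succeed only if the sum for $Y^n$ falls below its mean by at least

$$\sum_in_ih(A_i,\kappa_i)-\sum_iB_i-nD .$$

Since $L\le\ln n+\lambda_0n$, this is at least a positive constant times $n$ when $\lambda_0$ is small and $n$ is large. Hoeffding's inequality completes the proof. □

Thus $S(\kappa)$ is the security margin when $\ln(1/\alpha)=o(n)$, and the transition at $S(\kappa)$ is sharp. Solving $S(\kappa)=D$ for $\kappa$ gives the following.

**Corollary 1.** *Fix $0<D<V(P,Q)$ and $0<\beta<1$. Let $\alpha\le\alpha_0$ and $\ln(1/\alpha)=o(n)$. The least $\bar w$ among tests with $P_{fp}\le\alpha$ and $P_{fn}\le\beta$ is given by (1).*

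### 3.3. Peak memory

Theorem 1 applies unchanged to $w_{\max}$. The test of Theorem 2, however, may use more than $\kappa L$ states in some segments. At both ends of the range of $\kappa$ this can be avoided, under mild conditions.

**Theorem 3.** *Theorem 2 holds with $w_{\max}$ in place of $\bar w$ in each of the following cases.*

1. *$S(\kappa)=H(\kappa)$. If $P(a)\ne Q(a)$ for every $a$, this is true for all large $\kappa$. In that range, with $A^*=\{a:Q(a)>P(a)\}$,*

$$S(\kappa)=h(A^*,\kappa)=V(P,Q)-\frac{P(A^*)(1-P(A^*))}{2\kappa}+O(\kappa^{-2}).$$

2. *A set $A$ with $p=P(A)<q=Q(A)<1$ attains $\mathcal D_2(Q\|P)$, and $\kappa\le1/\theta$, where $\theta=\ln\frac{q(1-p)}{p(1-q)}$. In this case $S(\kappa)=\kappa\,\mathcal D_2(Q\|P)$.*

*Proof.* *Case 1.* If $S(\kappa)=H(\kappa)$, a single segment with parameter slightly below $\kappa$ suffices in the proof of Theorem 2.

Now suppose that $P(a)\neq Q(a)$ for every $a$, and let $Z_\kappa(a)\propto P(a)e^{1_{A^*}(a)/\kappa}$. Since $Z_\kappa\to P$, for large $\kappa$ we have $Z_\kappa\le Q$ on $A^*$ and $Z_\kappa\ge Q$ elsewhere. Then

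$$V(Q,Z_\kappa)=Q(A^*)-Z_\kappa(A^*),\qquad \kappa\mathcal D(Z_\kappa\|P)=Z_\kappa(A^*)-\gamma(P(A^*),\kappa).$$

Hence $S(\kappa)\le h(A^*,\kappa)\le H(\kappa)\le S(\kappa)$. The expansion follows from Taylor's formula.

*Case 2.* Put $\Delta=\mathcal D(q\|p)=\theta q-\ln(1-p+pe^\theta)$. Taking $Z=Q$ gives $S(\kappa)\le\kappa\Delta$. We build a test for every $D<\kappa\Delta$; Theorem 1 then forces $S(\kappa)=\kappa\Delta$.

Fix an integer $m\ge3$ with $\kappa\Delta(m-2)/m>D$, and let

$$B=\left\lfloor\frac{\kappa L-1}{m}\right\rfloor,\qquad T=\left\lceil\frac{L}{\Delta(m-2)}\right\rceil,\qquad e_t=\lceil qt\rceil-\lceil q(t-1)\rceil .$$

Since $\theta\kappa\le1$, we have $\theta B\le\Delta T$. The test has two counters, both starting at 0.

- The inner counter follows $C_t=\max\{0,C_{t-1}+e_t-1_A(x_t)\}$. On reaching $B$ it emits a *token* and is reset to 0.
- The outer counter decreases by one at each token, unless it is 0. At each multiple of $T$, after any token has been processed, it increases by one. On reaching $m$ it sends the test to an absorbing rejecting state.

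This requires $mB+1\le\kappa L$ states.

Suppose that the test rejects at time $t$. Let $s$ be the last time at which the outer counter rose from 0 to 1, and write $t-s=kT$. The interval $(s,t]$ contains exactly $k-m+1\ge0$ tokens. The sum of $e_i-1_A(x_i)$ over this interval is therefore at most $B(k-m+2)-1$. It follows that the number $N$ of symbols of $A$ in the interval exceeds $qkT-B(k-m+2)$. Consequently,

$$\theta N-kT\ln(1-p+pe^\theta)>\Delta kT-\theta B(k-m+2)\ge\Delta T(m-2)\ge L .$$

Ville's inequality and a union bound over $s$ give $P_{fp}\le\alpha$.

An accepted sequence emits at least $k_0=\lfloor n/T\rfloor-m$ tokens. Each token ends an interval on which $e_t-1_A(x_t)$ sums to $B$, and these intervals are disjoint. If the attack on $y^n$ succeeds, there is thus a union $I$ of $k_0$ intervals such that

$$\sum_{t\in I}(q-1_A(y_t))\ge k_0(B-1)-nD. \tag{11}$$

We have $k_0(B-1)/n\ge(B-1)/T-(m+1)B/n$. The first term tends to $\kappa\Delta(m-2)/m$, and the second is at most $2\kappa\lambda_0+o(1)$. For small $\lambda_0$, the right side of (11) is therefore at least $gn$ for some $g>0$.

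For fixed $I$, the event (11) has probability at most $e^{-2g^2n}$ under $Q$. Since $k_0=O(n/\ln n)$, there are only $e^{o(n)}$ choices of $I$. A union bound completes the proof. □

### 3.4. Bernoulli sources

Let $X\sim\mathcal B(p)$ and $Y\sim\mathcal B(q)$ with $0<p<q<1$. Here $\mathcal D_2=\mathcal D$, and (5) is the minimum of the convex function $|q-z|+\kappa\mathcal D(z\|p)$. Put

$$z_\kappa=\frac{pe^{1/\kappa}}{1-p+pe^{1/\kappa}},\qquad\frac1{\kappa_0}=\ln\frac{q(1-p)}{p(1-q)} .$$

The minimizer is $\min\{q,z_\kappa\}$, and $z_\kappa\le q$ exactly when $\kappa\ge\kappa_0$. Hence

$$S(\kappa)=\begin{cases}\kappa\,\mathcal D(q\|p),&\kappa\le\kappa_0,\\ q-\gamma(p,\kappa),&\kappa\ge\kappa_0.\end{cases} \tag{12}$$

The two cases of Theorem 3 cover every $\kappa>0$. For Bernoulli sources, Corollary 1 therefore holds for $w_{\max}$ as well. For example, with $p=0.3$ and $q=0.7$ we obtain $\kappa^*(D)\approx2.95\,D$ for $D\le0.2$, and $\kappa^*(0.3)\approx1.15$. The constant diverges as $D$ approaches $0.4$.

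Close to the margin we can also compute the false negative exponent.

**Corollary 2.** *Let $\alpha\le\alpha_0$ and $\ln(1/\alpha)=o(n)$. Write $\gamma=\gamma(p,\kappa)$, and suppose that $z_\kappa-\gamma\le D<q-\gamma$. With $\kappa L$ states, on average or at the peak, the best false negative exponent is $\mathcal D(\gamma+D\|q)$.*

*Proof.* Run the counter (10) on the whole sequence, with $A=\{1\}$ and parameter $\kappa-3/L$. It accepts only sequences with at most $n(\gamma+o(1))$ ones, so the Chernoff bound gives the stated exponent.

Conversely, (12) is strictly increasing in $q$, and it equals $D$ when $q$ is replaced by $\gamma+D\ge z_\kappa$. Let $p<q'<\gamma+D$. By Theorem 1, the event in (4) has probability tending to one under $\mathcal B(q')$. A change of measure shows that its probability under $\mathcal B(q)$ is at least $e^{-n(\mathcal D(q'\|q)+o(1))}$. Now let $q'\uparrow\gamma+D$. □

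This is the Bernoulli payoff of [1], with the edge of the acceptance interval now set by the memory rather than by the false positive exponent.

### 3.5. Positive false positive exponent

We return to a general alphabet and take $\alpha=e^{-\lambda n}$ with $\lambda>0$. The equilibrium payoff found in [1] is

$$\varepsilon^*=\min\{\mathcal D(Q'\|Q):\ V(Q',Z)\le D\text{ for some }Z\text{ with }\mathcal D(Z\|P)\le\lambda\}. \tag{13}$$

**Theorem 4.** *Consider tests with $P_{fp}\le e^{-\lambda n}$.*

1. *If $\bar w=o(n)$, then $P_{fn}\to1$ for every $D>0$.*
2. *Fix $0<D<V(P,Q)$, $0<\beta<1$ and $\epsilon>0$. For every sufficiently small $\lambda$ and all large $n$, the least $\bar w$ that allows $P_{fn}\le\beta$ lies between $(\kappa^*(D)-\epsilon)\lambda n$ and $(\kappa^*(D)+\epsilon)\lambda n$.*
3. *If $W_n/n\to\infty$, there are tests with $w_{\max}\le W_n$ for large $n$, not depending on $Q$ or $D$, such that $\liminf_n-\frac1n\ln P_{fn}\ge\varepsilon^*$.*

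*Proof.* Here $L=(1+o(1))\lambda n$. Point 1 follows from Theorem 1 with any positive $\kappa<D/M$. Point 2 follows from Theorems 1 and 2.

For point 3 we work block by block, as in two-part universal coding. Let $\ell\to\infty$ so slowly that $\ell=o(n)$ and $(\ell+1)^{|\mathcal X|}(Mn+1)\le W_n$. Give each complete block of length $\ell$, with type $\hat P$, the score $\lfloor\ell\mathcal D(\hat P\|P)\rfloor$. Reject if the total score is at least

$$\lambda n+(n/\ell)|\mathcal X|\ln(\ell+1).$$

The test stores only the letter counts of the current block and the running total, so $w_{\max}\le W_n$. The standard type bounds [15] give $\mathbb E_Pe^{\ell\mathcal D(\hat P\|P)}\le(\ell+1)^{|\mathcal X|}$. Markov's inequality then yields $P_{fp}\le e^{-\lambda n}$.

By convexity and uniform continuity of $\mathcal D(\cdot\|P)$, the type $Z$ of every accepted sequence satisfies $\mathcal D(Z\|P)\le\lambda+o(1)$. If the attack on $y^n$ succeeds, the type of $y^n$ is within total variation $D$ of such a $Z$.

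For every $\delta>0$, the type bounds therefore show that the exponent is at least the value of (13) with $\lambda+\delta$ in place of $\lambda$. This value tends to $\varepsilon^*$ as $\delta\to0$, by compactness and lower semicontinuity. □

When $D>0$ and $\varepsilon^*>0$, it follows that $(1+o(1))\log_2n$ bits are necessary and sufficient to attain the payoff of [1], for every fixed alphabet. Storing the type takes about $(|\mathcal X|-1)\log_2n$ bits.

## 4. CONCLUSIONS

For memoryless sources and Hamming distortion, the resources of a deterministic one-pass FA can be reduced to $\kappa^*(D)\ln(n/\alpha)$ states on average, and asymptotically no further, when $\alpha$ is bounded away from 1 and is not exponentially small. Counting the visits to a subset of the alphabet, possibly changing the subset between segments, is optimal among all such tests.

Several questions remain open. For non-binary alphabets we have determined the peak memory only in the cases of Theorem 3. For a fixed $\lambda>0$, our bounds do not determine the exact coefficient of $n$. Finally, the lower bound relies on the AD knowing the test, and it does not cover an FA that has secret random bits.
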